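\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}

\title{Two graph convolutions are necessary and sufficient\\ for Bayes-optimal node classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the high-dimensional contextual stochastic block model (CSBM), the single-layer graph convolutional network (GCN) analyzed by Duranthon and Zdeborov\'a stays far from the Bayes-optimal accuracy. Later work narrows the gap by sending the depth to infinity. We determine, rigorously, the best accuracy that a trained network can reach at each depth. For one layer we give an exact formula. It bounds every architecture, loss and optimizer, it is tight, and it is strictly below the Bayes-optimal value. For two layers there is no gap. We construct a two-layer GCN, of width independent of the size of the graph and with no label input, for which every stationary point of the usual regularized training loss is Bayes-optimal up to an arbitrarily small error. Gradient descent reaches this accuracy in a bounded number of steps from any initialization. The construction rests on a deterministic theorem, which shows that training a two-layer network can execute message passing of any fixed depth. Finally we prove that, at any depth, optimality requires weights that store a number of bits linear in the size of the graph.
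\end{abstract}

\section{Introduction and related work}
Solvable data models let one compare a trained network with the best possible classifier. When the comparison shows a gap, one wants to know which part of the network causes it. For graph neural networks the usual suspect is depth: a network with $K$ layers sees only $K$ hops, whereas optimal algorithms pass messages until convergence. This article determines how much depth is needed in semi-supervised node classification.

\paragraph{Graph networks and the Bayes-optimal benchmark:}
The standard model for this question is the CSBM \cite{csbm}, with a number of features proportional to the number of nodes. Its Bayes-optimal accuracy in the semi-supervised setting was derived in \cite{dzopt}, whose experiments show that common architectures can fall well short of it. Rigorous formulas for the mutual information of closely related models are given in \cite{dam,manandy}.

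Building on \cite{shi}, Duranthon and Zdeborov\'a \cite{dz} computed by the replica method the accuracy of a linear single-layer GCN trained with a convex loss. Tuning the loss, the regularization and the self-loops does not close the gap. At large graph signal $\lambda$ the error decays as $e^{-\tau\lambda^2}$ with $\tau\le1/2$, while the Bayes-optimal rate is $\tau=1$. They asked which ingredients a GCN needs to be optimal, and suggested higher-order convolutions and attention. In \cite{dzdeep} they treated linear GCNs with $K$ convolutions. There $K=2$ gives the optimal rate, and the accuracy keeps improving with $K$, coming close to the optimum as $K\to\infty$.

Other optimality results concern different settings. Architectures that unroll message passing are proposed in \cite{zhou,bfj}, and the effect of depth on an untrained rule of this kind is studied in \cite{baranwal}. These use one layer per round of messages. Exact recovery by GCNs, at diverging signal strength, is studied in \cite{wangwang}. We know of no previous result showing that a trained network of fixed depth can be Bayes-optimal at finite signal-to-noise ratio (snr) in the high-dimensional limit, nor of a sharp limit in this regime for all single-layer networks.

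\paragraph{Training as a computation:}
Lower bounds on depth, such as those of \cite{loukas}, concern weights that are fixed before the graph is seen. In the semi-supervised setting the weights are trained on the graph itself, so they can carry information between distant nodes. Gradient descent has been interpreted as a propagation on the graph in \cite{refactor,yang}, and shared weights as a graph-wide channel in \cite{shirzad}. Our construction also borrows two ideas from the study of feed-forward networks. One is that a network can be designed so that gradient descent emulates a given algorithm \cite{abbesandon,welper}. The other is that one gradient step can memorize values attached to high-dimensional inputs \cite{daniely}. The new difficulties are that the number of convolutions is fixed, that the same finite maps act at all nodes, and that the loss involves only the labelled nodes while the computation has to take place on the others.

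\paragraph{Main contribution:}
We first compute the best test accuracy of single-layer networks on the CSBM. The upper bound allows attention, any width and any optimizer, and a trained GCN matches it. For the convolution used in \cite{dz} the best possible rate is $(1+\rho)/2$, where $\rho$ is the fraction of labelled nodes.

We then show that two layers reach the Bayes-optimal accuracy at every snr, by empirical risk minimization or by gradient descent, with the square, logistic or hinge loss. This follows from a general theorem on the replacement of depth by training, which also applies to the second data model of \cite{dz}, the GLM--SBM. The construction uses the weights as a memory, and we prove that a memory of linear size is necessary at every depth.

As in \cite{dz,dzdeep}, the weights acting on the features are trained, and the rest of the architecture is tuned to the parameters of the data model. Our positive results are therefore existence theorems about architectures. The networks are explicit, but their width is a large constant that we have not optimized.

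\section{Models, setup}
\paragraph{Attributed SBMs:}
There are $N$ nodes with independent uniform labels $y_i=\pm1$. Put $p=d/N$. Given $y$, the entries of the directed adjacency matrix are independent Bernoulli variables,
\begin{equation}
A_{ij}\sim\mathcal B\Big(p+\lambda\sqrt{p(1-p)/N}\,y_iy_j\Big),\qquad \tilde A_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}}\ .
\end{equation}
In the CSBM the features $X\in\mathbb R^{N\times M}$ are
\begin{equation}
X=\sqrt{\mu/N}\,yu^T+W ,
\end{equation}
where $u$ and $W$ have independent standard Gaussian entries. In the GLM--SBM \cite{dzglm} one takes instead $X=W$ and $y=\sign(Xu)$. Unless stated otherwise the model is the CSBM.

Labels are revealed on a fixed set $R$ of $\rho N$ nodes, and the test set $U$ is its complement. The vector $y_R$ equals $y$ on $R$ and $0$ on $U$. We let $N\to\infty$ with $\alpha=N/M$, $\lambda>0$, $\mu>0$ and $\rho\in(0,1)$ fixed, ignoring rounding. The degree satisfies $d/\log N\to\infty$ and $d\le N/2$. The test accuracy of $h\in\mathbb R^N$ is
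\begin{equation}
\Acc(h)=\frac1{|U|}\,\#\{i\in U: y_ih_i>0\}.
\end{equation}

\paragraph{Analyzed GCN architectures:}
We consider the convolution of \cite{dz} and its symmetrized version from \cite{dzdeep},
\begin{equation}
C_1=\tilde A/\sqrt N,\qquad C_2=(\tilde A+\tilde A^T)/\sqrt{2N}.
\end{equation}
The index $\kappa\in\{1,2\}$ of $C_\kappa$ counts the edge directions that a node reads. A GCN with $K$ layers, width $k$ and convolution $C$ has trainable weights $w\in\mathbb R^{M\times k}$ and computes
\begin{equation}\label{eq:gcn}
H^0_i=\phi_0\big(X_{i1},\,X_iw/\sqrt N\big),\qquad H^j_i=\phi_j\big(H^{j-1}_i,(CH^{j-1})_i\big),\qquad h(w)=H^K\in\mathbb R^N .
\end{equation}
The $\phi_j$ are continuously differentiable maps between finite-dimensional spaces. Neither they nor $k$ depend on $N$. The argument $X_{i1}$ is a skip connection from one raw feature. The network receives neither the labels nor the set $R$. The architecture of \cite{dz} is the case $K=k=1$, $C=C_1$, $\phi_0(\cdot,x)=x$ and $\phi_1(x,x')=x'+cx$.

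\paragraph{Training:}
The training loss is that of \cite{dz} with $l_2$-regularization, up to a constant factor:
\begin{equation}
L(w)=\sum_{i\in R}l(y_ih_i(w))+\frac r2\sum_{\nu,j}w_{\nu j}^2 ,\qquad r>0.
\end{equation}
The networks we construct have outputs in $(-1,1)$. We assume only that $l$ has a Lipschitz derivative on this interval and that $l'(0)<0$. This covers the square, logistic and hinge losses. Gradient descent is
\begin{equation}\label{eq:gd}
w(n+1)=w(n)-\frac\theta r\nabla L(w(n)),\qquad \theta\in(0,1].
\end{equation}
We say that a GCN \emph{learns to accuracy} $\mathcal A$ if there is $n_0$, independent of $N$, such that with probability tending to one:
\begin{enumerate}
\item for all $\theta$ and all $w(0)$, $\liminf_n\Acc(h(w(n)))\ge\mathcal A$;
\item for $\theta=1$, all $w(0)$ and all $n\ge n_0$, $\Acc(h(w(n)))\ge\mathcal A$.
\end{enumerate}
Stationary points are constant trajectories. So item 1 covers every stationary point of $L$, and in particular every empirical risk minimizer.

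\paragraph{Bayes-optimal performances:}
Let $Z$ be a standard Gaussian with distribution function $\Phi$, and set
\begin{equation}
\Psi(s)=\E\tanh(s+\sqrt sZ),\qquad f(q)=\frac{\mu^2q}{\alpha(1+\mu q)}.
\end{equation}
Here $\Psi(s)$ is the overlap with a label that is observed at snr $s$, and $f(q)$ is the snr given by the features when the labels are known with overlap $q$. The Bayes-optimal accuracy of \cite{dzopt,dz} is $\Phi(\sqrt{m_\BO})$, where
\begin{equation}\label{eq:bo}
q_\BO=\rho+(1-\rho)\Psi(m_\BO),\qquad m_\BO=2\lambda^2q_\BO+f(q_\BO).
\end{equation}

\section{Asymptotic performances at every depth}
All the results below are proved in full. For $\kappa\in\{1,2\}$ define $q_\kappa$ and $m_\kappa$ by
\begin{equation}\label{eq:one}
q_\kappa=\rho+(1-\rho)\Psi\big(\kappa\lambda^2\rho+f(q_\kappa)\big),\qquad
m_\kappa=2\lambda^2\rho+\kappa\lambda^2(q_\kappa-\rho)+f(q_\kappa).
\end{equation}
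Appendix \ref{app:fp} shows that \eqref{eq:bo} and \eqref{eq:one} have unique solutions with $q\in[0,1]$, and that
\begin{equation}\label{eq:strict}
m_1<m_2<m_\BO .
\end{equation}

\begin{result}[Single-layer networks]\label{res:one}
Let $\kappa\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Suppose that each $h_i$, $i\in U$, is a function of $X$, of $y_R$, of independent randomness, and of the rows of $A$ indexed by $R\cup\{i\}$. If $\kappa=2$, allow also the columns indexed by $R\cup\{i\}$. Then
\[\limsup_N\E\,\Acc(h)\le\Phi(\sqrt{m_\kappa}).\]
\item[(b)] For every $\varepsilon>0$, $l$ and $r$, there is a single-layer GCN with convolution $C_\kappa$ that learns to accuracy $\Phi(\sqrt{m_\kappa})-\varepsilon$.
\end{enumerate}
\end{result}

The output of a single-layer network at node $i$ involves only the edges at $i$, so its training loss involves only the edges at $R$. Part (a) therefore applies to any such network trained on the labelled nodes. It allows attention, arbitrary processing of the features, a width growing with $N$, training of all the layers, and cross-validation. It does not allow preprocessing that reads the other edges, such as normalization by the degrees of the neighbours.

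\begin{result}[Two-layer networks]\label{res:two}
\leavevmode
\begin{enumerate}
\item[(a)] Every classifier $h$ computed from $(A,X,y_R)$ satisfies $\limsup_N\E\,\Acc(h)\le\Phi(\sqrt{m_\BO})$.
\item[(b)] For every $\varepsilon>0$, $l$ and $r$, and for either convolution $C_1$ or $C_2$, there is a two-layer GCN that learns to accuracy $\Phi(\sqrt{m_\BO})-\varepsilon$.
\end{enumerate}
\end{result}

Part (a) confirms the known formula and is included because our proof gives it at no extra cost. Part (b) is the main result. Together with \eqref{eq:strict}, it shows that the minimal depth for Bayes-optimality is exactly two.

Both positive statements come from a theorem that involves no probabilistic model. Let $C$ be any $N\times N$ matrix and set
\[G=XX^T/N,\qquad a=C^Ty_R .\]
A \emph{program} of length $T$ computes vectors of $\mathbb R^N$ and an output $o$ by
\begin{equation}\label{eq:prog}
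z^1=y_R,\quad z^2=a,\quad z^t=B_t\,g_t(z^{<t},Cz^{<t})\ \ (3\le t\le T),\qquad o=F(z^{\le T},Cz^{\le T}).
\end{equation}
Here $z^{<t}=(z^1,\dots,z^{t-1})$ and $B_t\in\{I,C^T,G\}$. The functions $g_t$ and $F$ act node by node, do not depend on $N$, and are bounded with bounded continuous gradient. Programs include message-passing networks of any depth with such layers, even when these read the labels and also propagate along the feature similarity $G$. A program is \emph{shallow} if $B_t\in\{I,G\}$ for all $t$ and no $g_t$ uses $Cz^{<t}$. Its output function $F$ may still use $Cz^{\le T}$.

We make three assumptions on a sequence of instances $(C,X,y_R)$, for some constant $\Lambda$.
\begin{enumerate}
\item[(H1)] For large $N$, $\|C\|_\op\le\Lambda$ and $\|G\|_\op\le\Lambda$.
\item[(H2)] For each $\eta>0$ and large $N$, $\sum_ia_i^4\le\Lambda N$ and $\#\{i:|a_i|\le\eta\}\le\Lambda\eta N$.
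\item[(H3)] For each $\xi>0$ there are smooth functions $\chi_1,\dots,\chi_J:\mathbb R\to[0,1]$ such that, with $D_j=\mathrm{diag}(\chi_j(X_{i1}))_{i\le N}$, one has $\|\alpha\sum_jD_jGD_j-I\|_\op\le\xi$ for large $N$.
\end{enumerate}
Informally, (H2) says that most nodes are coupled to the training set through one hop, and (H3) says that the features tell the nodes apart.

\begin{result}[Training replaces depth]\label{res:collapse}
Assume (H1)--(H3). For every program of length $T$ and every $\varepsilon>0$, $l$ and $r$, there are a two-layer GCN with convolution $C$ and a constant $\beta>0$ such that, for large $N$, every trajectory of \eqref{eq:gd} satisfies
\begin{equation}
\limsup_n\frac1N\sum_{i\in U}\big|h_i(w(n))/\beta-o_i\big|\le\varepsilon .
\end{equation}
For $\theta=1$ the bound holds at every step $n\ge T+2$. If the program is shallow, one layer is enough. The network depends on the data only through $\alpha$, $\Lambda$ and the functions $\chi_j$.

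The assumptions hold almost surely, with deterministic $\Lambda$ and $\chi_j$, on the CSBM and on the GLM--SBM, for both $C_1$ and $C_2$.
\end{result}

\paragraph{Outline of the proofs:}
The upper bounds (appendix \ref{app:upper}) use a cavity argument with a small perturbation, in the spirit of \cite{montanari,lelarge}. We remove one node or one feature and show that its observations act as a scalar Gaussian channel. This gives an inequality between overlaps, and concavity turns it into a bound. The argument works for partially observed graphs. The first equation in \eqref{eq:one} then describes what can be learnt during training, and the second adds the edges that a test node reads at prediction time.

The construction (appendix \ref{app:net}) has three ingredients.
\begin{itemize}
\item By (H3), finitely many gated columns of $w$ behave like a \emph{register}, that is, a free vector of $\mathbb R^N$. Under weight decay a register relaxes towards the vector that is backpropagated to it.
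\item The last convolution carries the gradient from the labelled nodes to all nodes, with the factor $a_i$ at node $i$. The network stores $a$ in a register and divides by it. Any quantity computed at node $i$ by the first layer can thus be written into a register.
\item The registers enter the output with geometrically decreasing coefficients. Later registers then barely affect earlier ones, and the dynamics is almost triangular. This is why all trajectories end up near the same vectors.
\end{itemize}
Appendix \ref{app:amp} writes the optimal estimators as programs, using approximate message passing (AMP).

\section{Consequences}
As an illustration take $\alpha=4$, $\rho=0.1$, $\lambda=1.5$ and $\mu=3$, the high-snr setting of \cite{dz}. The best accuracy is about $0.91$ for one layer with $C_1$, $0.96$ for one layer with $C_2$, and $0.99$ for two layers. The formulas simplify in two limits, both taken after $N\to\infty$.

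\begin{result}[Convergence rates]\label{res:rates}
As $\lambda\to\infty$,
\begin{equation}
\log\big(1-\Phi(\sqrt{m_1})\big)\sim-\frac{1+\rho}2\lambda^2,\qquad \frac{1-\Phi(\sqrt{m_2})}{1-\Phi(\sqrt{m_\BO})}\to1 .
\end{equation}
\end{result}

The rate predicted in \cite{dz} is $\frac{1+\mu}{2(1+\alpha+\mu)}$. Result \ref{res:rates} splits its distance to the optimal rate $1$ into two parts. Width and nonlinearity raise the rate to $(1+\rho)/2$, and no change to the layer or to its supervised training goes further while it reads one edge direction. The remaining $(1-\rho)/2$ is recovered by reading both directions. A single layer then attains even the prefactor of the optimal error, whereas the linear networks of \cite{dzdeep} need two convolutions to attain the rate.

\begin{result}[Few labels]\label{res:few}
Suppose $\mu^2/\alpha<1<2\lambda^2+\mu^2/\alpha$. As $\rho\to0$, the single-layer accuracies $\Phi(\sqrt{m_\kappa})$ tend to $1/2$. The two-layer accuracy $\Phi(\sqrt{m_\BO})$ stays above a constant larger than $1/2$, and this constant tends to $1$ as $\lambda\to\infty$.
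\end{result}

When labels are scarce, the second convolution can thus make the difference between random guessing and almost perfect classification. Further convolutions bring nothing. What cannot be dispensed with is memory.

\begin{result}[Memory is necessary at every depth]\label{res:memory}
Let the trained parameters $\Theta$ be any possibly randomized function of $(A,X,y_R)$ that takes at most $e^{SN}$ values. Let $h$ be any function of $(A,X,\Theta)$. Then for every $\rho'\in(0,1-\rho)$,
\begin{equation}
\limsup_N\E\,\Acc(h)\le\Phi\Big(\sqrt{m_\BO(\rho')}\Big)+\sqrt{\frac S{2\rho'}}\ ,
\end{equation}
where $m_\BO(\rho')$ solves \eqref{eq:bo} at training ratio $\rho'$.
\end{result}

The function $m_\BO(\cdot)$ is strictly increasing. Choosing $\rho'<\rho$ shows that a network with no label input, whose weights hold fewer than a small constant times $N$ bits, stays a fixed distance from the optimum. This holds whatever its depth and however it is trained. The network of Result \ref{res:two} has $kM$ weights, a number linear in $N$.

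\section{Conclusion}
On the CSBM, part of the gap observed for the single-layer GCN is shared by every single-layer network, and we computed that part exactly. It comes from the edges that the training loss never sees. With a second convolution the loss depends on the whole graph, and the gap can be closed, because the iterations of an optimal algorithm can take place during training.

Three questions remain. We do not know whether generic node-wise maps, trained from a random initialization, find such a solution. We have not determined how small the width can be as a function of $\varepsilon$. On the GLM--SBM we showed that two layers reproduce every program, but we did not establish the analogues of \eqref{eq:bo} and \eqref{eq:one}.

\appendix

\section{Upper bounds}\label{app:upper}
In this appendix $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Fixed points, and proof of Results \ref{res:rates} and \ref{res:few}}\label{app:fp}
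One has $\Psi(s)=\E\tanh^2(s+\sqrt sZ)<1$. The function $\Psi$ is continuous, increasing and strictly concave, with $\Psi(0)=0$ and $\Psi'(0)=1$ \cite[Section 3.2]{dam}. The function $f$ is increasing and concave. So for $s^0,\Delta\ge0$ the map
\begin{equation}\label{eq:map}
\mathcal M(q)=\rho+(1-\rho)\Psi\big(s^0+\Delta q+f(q)\big)
\end{equation}
is increasing and concave on $[0,1]$, with $\mathcal M(0)>0$ and $\mathcal M(1)<1$. It has a unique fixed point $q^*$, which lies in $(\rho,1)$. Moreover $\mathcal M(q)>q$ for $q<q^*$ and $\mathcal M(q)<q$ for $q>q^*$. The iterates of $\mathcal M$ started at $\rho$ converge to $q^*$.

Equation \eqref{eq:bo} is the case $(s^0,\Delta)=(0,2\lambda^2)$, and \eqref{eq:one} is the case $(\kappa\lambda^2\rho,0)$. The three maps are strictly ordered on $(\rho,1]$, so $q_1<q_2<q_\BO$. Since $m_1=\lambda^2(\rho+q_1)+f(q_1)$ and $m_2=2\lambda^2q_2+f(q_2)$, this gives \eqref{eq:strict}. The same comparison shows that $m_\BO$ is strictly increasing in $\rho$.

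For Result \ref{res:rates}, note that $1-\Psi(s)\le\E[1/\cosh(s+\sqrt sZ)]=e^{-s/2}$. All three overlaps are therefore $1-O(e^{-\lambda^2\rho/2})$. Hence $m_1=(1+\rho)\lambda^2+f(1)+o(1)$, while $m_2$ and $m_\BO$ both equal $2\lambda^2+f(1)+o(1)$. We conclude with $1-\Phi(\sqrt m)\sim e^{-m/2}/\sqrt{2\pi m}$.

For Result \ref{res:few}, the bounds $\Psi(s)\le s$ and $f(q)\le\mu^2q/\alpha$ give $q_\kappa\le\rho(1+\kappa\lambda^2)/(1-\mu^2/\alpha)$. Thus $m_\kappa\to0$. The concave map $q\mapsto\Psi(2\lambda^2q+f(q))$ has slope larger than one at zero, so it has a positive fixed point. This fixed point is a lower bound on $q_\BO$ for all $\rho$, and it tends to $1$ as $\lambda\to\infty$. \qed

\subsection{Adding one variable}
\begin{lemma}\label{lem:cavity}
For each $N$, let $v$ be a random vector and $\mathcal F$ some data. Let $x$ be a uniform sign or a standard Gaussian, independent of $(v,\mathcal F)$. Given $(x,v,\mathcal F)$, let the observations $O_j$ be independent, each of one of two types:
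\[O_j\sim\mathcal N(xv_j,1)\qquad\text{or}\qquad O_j\sim\mathcal B\big(p+\sqrt{p(1-p)}\,xv_j\big).\]
The second type occurs only when $x$ is a sign, for at most $2N$ indices, and for these $|v_j|\le\lambda/\sqrt N$. Assume that $\E\|\Cov(v\mid\mathcal F)\|_F^2\to0$ and that $\limsup_N\E e^{c|v|^2}<\infty$ for every $c$. Put $s=\E|\E[v\mid\mathcal F]|^2$.
\begin{enumerate}
\item If $x$ is a sign, then $\E\big(\E[x\mid O,\mathcal F]^2\big)\le\Psi(s)+o(1)$. Any guess of $x$ from $(O,\mathcal F)$ is correct with probability at most $\Phi(\sqrt s)+o(1)$.
\item If $x$ is Gaussian, then $\E\big(\E[x\mid O,\mathcal F]^2\big)\le s/(1+s)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar v=\E[v\mid\mathcal F]$. We compare the true model with the plug-in model, in which $O$ is drawn using $\bar v$ in place of $v$. Let $v'$ be a copy of $v$, independent of it given $\mathcal F$, and put $e=v-\bar v$ and $e'=v'-\bar v$.

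Fix $x$ and $\mathcal F$. One plus the $\chi^2$-divergence of the true law of $O$ from the plug-in law is the expectation over $(v,v')$ of a product of nonnegative factors. A Gaussian observation gives the factor $\exp(x^2e_je_j')$. A Bernoulli observation with plug-in parameter $\bar p_j$ gives $1+c_je_je_j'$, where $c_j=p(1-p)/(\bar p_j(1-\bar p_j))\le2$ for large $N$. Set $c_j=1$ for Gaussian observations. Then
\[\chi^2\le\E\big[e^{x^2\Gamma}\mid x,\mathcal F\big]-1,\qquad\Gamma=\sum_jc_je_je_j' .\]
For each fixed $x$ we have $\E\Gamma^2\le4\E\|\Cov(v\mid\mathcal F)\|_F^2\to0$. Also $|\Gamma|\le|e|^2+|e'|^2$, so each exponential moment of $\Gamma$ is bounded for large $N$. By uniform integrability, $\E e^{x^2\Gamma}\to1$. The total variation distance is at most $\min(1,\sqrt{\chi^2})$. Dominated convergence in $x$ now shows that the two joint laws of $(x,\mathcal F,O)$ are at total variation distance $o(1)$.

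The minimal error probability and the minimal mean square error for $x$ therefore differ by $o(1)$ between the two models. For Gaussian $x$ this follows by truncation: replacing $x$ by a bounded function $\tilde x$ of $x$ changes the minimal root mean square error by at most $\|x-\tilde x\|_{L^2}$ in both models.

We now work in the plug-in model, conditionally on $\mathcal F$. For Gaussian $x$ the expected squared posterior mean is $|\bar v|^2/(1+|\bar v|^2)$. For a sign, the posterior mean is $\tanh\ell$, where $\ell$ is half the log-likelihood ratio. Given $x$, it is a sum of independent terms. A Gaussian observation contributes $\bar v_jO_j\sim\mathcal N(x\bar v_j^2,\bar v_j^2)$. A Bernoulli observation contributes
\[\artanh\Big(\bar v_j\,\frac{O_j-p}{\sqrt{p(1-p)}}\Big).\]
This term is $O(d^{-1/2})$, with mean $x\bar v_j^2(1+o(1))$ and variance $\bar v_j^2(1+o(1))$, uniformly in $j$ and $\bar v$. By Lindeberg's theorem the law of $\ell$ is within $o(1)$ of $\mathcal N(x|\bar v|^2,|\bar v|^2)$ in bounded-Lipschitz distance, uniformly in $\bar v$. Hence
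\[\E\tanh^2\ell=\Psi(|\bar v|^2)+o(1),\qquad \E\frac{1+|\tanh\ell|}2=\Phi(|\bar v|)+o(1).\]
The second quantity is the best probability of a correct guess. All three expressions are concave in $|\bar v|^2$, so Jensen's inequality concludes.
\end{proof}

\subsection{Proof of Results \ref{res:one}(a) and \ref{res:two}(a)}
Let the data $\mathcal D$ consist of $X$, $y_R$ and some entries of $A$. We consider three cases: the rows indexed by $R$ (case $\kappa=1$), the rows and columns indexed by $R$ (case $\kappa=2$), or all entries (case BO). Diagonal entries are independent of everything else, and we discard them. We also include in $\mathcal D$ a side observation $\sqrt\vartheta\,(y,u)+\text{standard Gaussian noise}$. This can only help the classifier.

For $i\in U$, let $\mathcal D_i$ be $\mathcal D$ without the edges, the features and the side observation of node $i$. For a feature $\nu$, let $\mathcal D^\nu$ be $\mathcal D$ without column $\nu$ of $X$ and without the side observation of $u_\nu$.

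For a vector observed in Gaussian noise at snr $\vartheta$, the posterior covariance satisfies $\frac{\mathrm d}{\mathrm d\vartheta}\E\,\mathrm{tr}\Cov=-\E\|\Cov\|_F^2$; see \cite{payaro}. Integrating over $[0,N^{-1/2}]$, we find $\vartheta\le N^{-1/2}$ such that
\begin{equation}\label{eq:pin}
\E\|\Cov(y_{-i},u\mid\mathcal D_i)\|_F^2+\E\|\Cov(y,u_{-\nu}\mid\mathcal D^\nu)\|_F^2\le2(N+M)\sqrt N .
\end{equation}
By symmetry the same $\vartheta$ works for all $i\in U$ and all $\nu$. Set
\[q=\frac1N\E\big|\E[y\mid\mathcal D]\big|^2,\qquad q_u=\frac1M\E\big|\E[u\mid\mathcal D]\big|^2.\]

We apply Lemma \ref{lem:cavity} three times. Each time, $v$ has one constant coordinate $\sqrt\vartheta$. Its other coordinates are the image of one of the vectors in \eqref{eq:pin} under a linear map of norm $O(N^{-1/2})$. So $\E\|\Cov(v\mid\mathcal F)\|_F^2=O(N^{-1/2})$. Also $|v|^2=O(1+|u|^2/N)$. The hypotheses of the lemma therefore hold. To bound $s$ we use that removing data can only decrease the expected square of a posterior mean.

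First take $x=u_\nu$, $\mathcal F=\mathcal D^\nu$ and $v=(\sqrt{\mu/N}\,y,\sqrt\vartheta)$. Then $s\le\mu q+\vartheta$, which gives $\mu q_u/\alpha\le f(q)+o(1)$.

Next take $x=y_i$ and $\mathcal F=\mathcal D_i$. The vector $v$ consists of $\sqrt{\mu/N}\,u$, of $\sqrt\vartheta$, and of one coordinate $\lambda y_j/\sqrt N$ for each observed entry $A_{ij}$ or $A_{ji}$. In case BO we get $s\le2\lambda^2q+f(q)+o(1)$. In case $\kappa$ we get $s\le\kappa\lambda^2\rho+f(q)+o(1)$. Since $q=\rho+(1-\rho)\E(\E[y_i\mid\mathcal D]^2)$, the lemma yields $q\le\mathcal M(q)+o(1)$ for the corresponding map \eqref{eq:map}. Thus $\limsup q\le q_\BO$ in case BO, and $\limsup q\le q_\kappa$ in case $\kappa$. In case BO it follows that $\limsup s\le m_\BO$, and the bound on guessing proves Result \ref{res:two}(a).

Finally, in case $\kappa$, keep $x=y_i$ and $\mathcal F=\mathcal D_i$. Add row $i$ of $A$ to the observations, and also column $i$ if $\kappa=2$. Now $(O,\mathcal F)$ contains all the data on which $h_i$ may depend. There are two observed entries for each $j\in R$, and $\kappa$ for each $j\in U\setminus\{i\}$. Therefore
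\[s\le2\lambda^2\rho+\kappa\lambda^2(q-\rho)+f(q)+o(1)\le m_\kappa+o(1),\]
which proves Result \ref{res:one}(a). \qed

\subsection{Proof of Result \ref{res:memory}}
Let $\pi$ be a uniform ordering of $U$, independent of everything else. Put $\mathcal E_n=(A,X,\pi,y_{\pi(1)},\dots,y_{\pi(n)})$. The chain rule for mutual information gives
\[\sum_{0\le n<\rho'N}I(y_{\pi(n+1)};\Theta\mid\mathcal E_n)\le SN .\]
So one term, of index $n$, is at most $S/\rho'$. The quantity $\E\,\Acc(h)$ is the probability that $h$ is correct at node $\pi(n+1)$. Replace $\Theta$ by a fresh sample from its conditional law given $\mathcal E_n$. By Pinsker's inequality this changes the probability by at most $\sqrt{S/(2\rho')}$. The prediction is now a randomized guess based on $A$, $X$ and fewer than $\rho'N$ labels. By exchangeability of the nodes and Result \ref{res:two}(a) at ratio $\rho'$, it is correct with probability at most $\Phi(\sqrt{m_\BO(\rho')})+o(1)$. \qed

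\section{Construction of the network}\label{app:net}
We prove Result \ref{res:collapse}, except for its last sentence, which is checked in appendix \ref{app:hyp}. From now on $\|v\|^2=N^{-1}\sum_iv_i^2$. Products and functions of vectors are taken entrywise.

\subsection{A modified program}
Let $\omega(x)=x/(x^2+\eta^2)$. Define $\tilde z^t$ and $\tilde o$ as in \eqref{eq:prog}, except that
\[\tilde z^t=B_t\big[a\,\omega(a)\,g_t(\tilde z^{<t},C\tilde z^{<t})\big]\qquad(t\ge3).\]
We have $0\le a\omega(a)\le1$. Splitting the nodes according to whether $|a_i|\le\sqrt\eta$, assumption (H2) gives $\|1-a\omega(a)\|^2\le\Lambda\sqrt\eta+\eta^2$. The functions $g_t$ and $F$ are bounded and Lipschitz. So by (H1) and induction on $t$, $\|\tilde o-o\|\le c\|1-a\omega(a)\|$ with $c$ independent of $\eta$ and $N$. We fix $\eta$ so that $\|\tilde o-o\|\le\varepsilon/2$ for large $N$.

One parameter $\delta\in(0,1)$ remains, and we set $\beta=\xi=\delta^{T+2}$. Constants in $O(\cdot)$ may depend on $\eta$, $\Lambda$, $l$ and the program. They do not depend on $\delta$, $N$, $\theta$ or $w$. For a vector, $O(\cdot)$ refers to the norm $\|\cdot\|$.

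\subsection{Architecture}
Take the functions $\chi_j$ of (H3) for this $\xi$. For $0\le t\le T$ let
\[P_t=X/\sqrt N\ \text{ if $t\ge3$ and $B_t=G$},\qquad P_t=\sqrt{\alpha/N}\,[D_1X,\dots,D_JX]\ \text{ otherwise}.\]
In the first case $P_tP_t^T=G$. In the second, $\|P_tP_t^T-I\|_\op\le\xi$. Register $t$ has its own weights $w^t$, made of one column or of $J$ stacked columns of $w$. Its value is
\begin{equation}
x^t=\varsigma_tP_tw^t,\qquad\varsigma_t^2=\frac r{|l'(0)|\,\delta^{t+1}} .
\end{equation}
Each $x^t_i$ is a smooth function of $(X_{i1},X_iw/\sqrt N)$, and the width is $k\le(T+1)J$. The notations $x^{<t}$ and $x^{\le T}$ always exclude $x^0$.

Let $\sigma(x)=\delta^{-1/2}\tanh(\delta^{1/2}x)$ and $\gamma(x)=2x^2/(1+x^2)$. We will use
\begin{equation}\label{eq:sigma}
|\sigma(x)|\le\min(|x|,\delta^{-1/2}),\quad 0\le1-\sigma'(x)\le\min(1,\sqrt\delta|x|),\quad 0\le\gamma(x)\le\min(2,|x|),\quad\gamma(\pm1)=1 .
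\end{equation}
For $t\ge3$ let $Q_t=C$ if $B_t=C^T$, and $Q_t=I$ otherwise. Define
\begin{gather}
E_1=\sigma(x^1),\qquad E_2=C\sigma(x^2),\qquad E_t=C\big[\omega(x^2)\,g_t(x^{<t},Cx^{<t})\,\sigma(Q_tx^t)\big]\quad(t\ge3),\\
\hat h=\delta\,\sigma(x^0)+\gamma(x^0)\sum_{t=1}^T\delta^{t+1}E_t+\beta\,F(x^{\le T},Cx^{\le T}),\qquad h=\tanh\hat h.\label{eq:net}
\end{gather}
This is a two-layer GCN of the form \eqref{eq:gcn}. The first convolution computes the vectors $Cx^t$. The second is the outer $C$ in $E_2,\dots,E_T$. For a shallow program the brackets contain no convolution, so all products by $C$ are made in a single layer.

\subsection{Training dynamics}
The function $\hat l=l\circ\tanh$ has a bounded Lipschitz derivative, and $\hat l'(0)=l'(0)<0$. Since $\tanh$ is odd, $l(y_ih_i)=\hat l(y_i\hat h_i)$. Put
\[v=\frac{\hat l'(y\hat h)}{l'(0)}\,y_R,\qquad V_t=\delta^{-(t+1)}\Big(\frac{\partial\hat h}{\partial x^t}\Big)^Tv .\]
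The chain rule gives $\nabla_{w^t}L=rw^t-|l'(0)|\varsigma_t\delta^{t+1}P_t^TV_t$. With our choice of $\varsigma_t$, gradient descent implies
\begin{equation}\label{eq:dyn}
x^t(n+1)=(1-\theta)\,x^t(n)+\theta\,P_tP_t^TV_t(n).
\end{equation}

We first give estimates that hold for every $w$. By \eqref{eq:sigma} and (H1), each $E_t$ is $O(\delta^{-1/2})$, and so is the operator norm of each Jacobian $\partial E_t/\partial x^s$. Hence $\hat h=O(\sqrt\delta)$. The vector $v$ has bounded entries, vanishes on $U$, and equals $y_R+O(\sqrt\delta)$. Let $e=\gamma(x^0)v$, which also has bounded entries.

For $t\ge1$, register $t$ appears only in $E_t$, in $E_s$ for $s>t$, and in $F$. The last two contribute $\sum_{s>t}\delta^{s-t}O(\delta^{-1/2})+O(\delta^{T+1-t})=O(\sqrt\delta)$ to $V_t$. Therefore
\begin{align}
V_0&=v\Big(\sigma'(x^0)+\gamma'(x^0)\sum_{t\ge1}\delta^tE_t\Big)=\sigma'(x^0)\,v+O(\sqrt\delta),\label{eq:V0}\\
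V_1&=\sigma'(x^1)\,e+O(\sqrt\delta),\qquad V_2=\sigma'(x^2)\,(C^Te)+O(\sqrt\delta),\label{eq:V12}\\
V_t&=Q_t^T\big[\sigma'(Q_tx^t)\,\omega(x^2)\,g_t(x^{<t},Cx^{<t})\,(C^Te)\big]+O(\sqrt\delta)\qquad(t\ge3).\label{eq:Vt}
\end{align}
In particular every $V_t$ is $O(1)$, and $V_0$ vanishes exactly on $U$.

Now fix a trajectory. Say that an estimate holds \emph{eventually} if it holds for the $\limsup$ over $n$. For any fixed vector $z$, equation \eqref{eq:dyn} gives
\begin{equation}\label{eq:relax}
\limsup_n\|x^t(n)-z\|\le\limsup_n\|P_tP_t^TV_t(n)-z\|,
\end{equation}
and the same holds for the restrictions to $U$.

Taking $z=0$ shows that all registers are eventually $O(1)$. By \eqref{eq:sigma}, every factor $\sigma'$ in \eqref{eq:V0}--\eqref{eq:Vt} is then eventually $1+O(\sqrt\delta)$. From \eqref{eq:V0} and \eqref{eq:relax}, eventually
\begin{equation}\label{eq:x0}
x^0=y_R+O(\sqrt\delta),\qquad \mathbf 1_U\,x^0=O(\xi).
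\end{equation}
Since $\gamma$ is Lipschitz and $\gamma(y_R)y_R=y_R$, we get $e=y_R+O(\sqrt\delta)$ and $C^Te=a+O(\sqrt\delta)$. Let $\psi$ and $\psi'$ be vectors with entries $O(1)$. The Cauchy--Schwarz inequality and the fourth-moment bound in (H2) give
\begin{equation}\label{eq:prod}
\|\psi\,(C^Te)-\psi'a\|\le O(\sqrt\delta)+\|(\psi-\psi')a\|=O\big(\sqrt\delta+\|\psi-\psi'\|^{1/2}\big).
\end{equation}

We claim that eventually
\begin{equation}\label{eq:claim}
x^t=\tilde z^t+O\big(\delta^{2^{-t}}\big),\qquad1\le t\le T .
\end{equation}
For $t=1$ this follows from \eqref{eq:V12} and \eqref{eq:relax}. For $t=2$ we use in addition \eqref{eq:prod}, with $\psi=\sigma'(x^2)$ and $\psi'=1$. For $t\ge3$ take
\[\psi=\sigma'(Q_tx^t)\,\omega(x^2)\,g_t(x^{<t},Cx^{<t}),\qquad\psi'=\omega(a)\,g_t(\tilde z^{<t},C\tilde z^{<t}).\]
The functions $\omega$ and $g_t$ are bounded and Lipschitz, so by induction $\psi-\psi'=O(\delta^{2^{-(t-1)}})$ eventually. In all three cases for $B_t$ we have $\|P_tP_t^TQ_t^T-B_t\|_\op=O(\xi)$. Then \eqref{eq:Vt} and \eqref{eq:prod} give $P_tP_t^TV_t=\tilde z^t+O(\delta^{2^{-t}})$ eventually, and \eqref{eq:relax} proves the claim.

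\subsection{Output on the test nodes}
By \eqref{eq:sigma}, the second estimate in \eqref{eq:x0} and the Cauchy--Schwarz inequality, eventually
\[\frac1N\sum_{i\in U}\Big|\delta\sigma(x_i^0)+\gamma(x_i^0)\sum_t\delta^{t+1}(E_t)_i\Big|=O(\delta\xi)=O(\delta\beta).\]
On $U$ the last term of \eqref{eq:net} thus dominates. The function $\tanh$ is $1$-Lipschitz, and $|\tanh(\beta F)/\beta-F|=O(\beta^2)$. With \eqref{eq:claim} we obtain, eventually,
\[\frac1N\sum_{i\in U}|h_i/\beta-\tilde o_i|=O\big(\delta^{2^{-T}}\big).\]
We choose $\delta$ so that this is at most $\varepsilon/2$.

When $\theta=1$, equation \eqref{eq:dyn} reads $x^t(n+1)=P_tP_t^TV_t(n)$, so each use of \eqref{eq:relax} costs one step. The registers are $O(1)$ for $n\ge1$, \eqref{eq:x0} holds for $n\ge2$, and \eqref{eq:claim} holds for $n\ge t+2$. \qed

\section{Optimal programs}\label{app:amp}
\subsection{State evolution}
We use the following special case of \cite[Theorem 2.4]{wzf}.

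\begin{lemma}[Wang, Zhong and Fan]\label{lem:wzf}
Let $\mathbf W$ be a symmetric $n\times n$ matrix with independent centred entries on and above the diagonal. Assume that the variances are uniformly $(1+o(1))/n$ off the diagonal and $O(1/n)$ on it, that $n\max_{ij}\E|\mathbf W_{ij}|^k\to0$ for each $k\ge3$, and that almost surely $\|\mathbf W\|_\op$ is bounded by a constant for large $n$.

Let $\mathbf u_1$ and a finite family $\mathbf f$ of side vectors be deterministic. Assume that their joint empirical law converges, with all moments, to a pair $(\mathsf U_1,\mathsf F)$ with finite moment generating function near zero. Set
\[\mathbf z_j=\mathbf W\mathbf u_j-\sum_{s<j}\E[\partial_su_j]\,\mathbf u_s,\qquad\mathbf u_{j+1}=u_{j+1}(\mathbf z_1,\dots,\mathbf z_j,\mathbf f),\]
where $u_{j+1}$ is continuous, of polynomial growth, and Lipschitz in its first $j$ arguments. The expectations refer to the following limit law: $(\mathsf Z_1,\dots,\mathsf Z_j)$ is centred Gaussian, independent of $(\mathsf U_1,\mathsf F)$, with covariance $\Sigma_j=(\E\,\mathsf U_s\mathsf U_{s'})_{s,s'\le j}$, and $\mathsf U_{j+1}=u_{j+1}(\mathsf Z_1,\dots,\mathsf Z_j,\mathsf F)$.

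If all $\Sigma_j$ are invertible, then almost surely the empirical law of $(\mathbf u_1,\mathbf f,\mathbf z_1,\dots,\mathbf z_j)$ converges to that of $(\mathsf U_1,\mathsf F,\mathsf Z_1,\dots,\mathsf Z_j)$ in Wasserstein-2 distance.
\end{lemma}

\subsection{Verification of (H1)--(H3)}\label{app:hyp}
Below, $Y$ is a uniform sign independent of $Z$. The pair $(A,y)$ has the same law in both data models, and the features of the GLM--SBM have the law of those of the CSBM at $\mu=0$. So one argument covers both models.

\emph{(H1).} For a graph with independent edges of probabilities $O(d/N)$ and $d\ge\log N$, the centred adjacency matrix has norm $O(\sqrt d)$ with probability $1-O(N^{-2})$ \cite[Theorem 5.2]{lei}. We apply this, given $y$, to the bipartite graph with biadjacency matrix $A$. Since $\E[C_\kappa\mid y]=\sqrt\kappa\lambda yy^T/N$, the norms $\|C_\kappa\|_\op$ are bounded. The bound on $G$ is standard. It also follows that, given $y$, the matrix
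\[\Xi=C_2-\sqrt2\lambda\,yy^T/N\]
satisfies the assumptions of Lemma \ref{lem:wzf}, because its entries are $O(d^{-1/2})$ with variance $(1+o(1))/N$ off the diagonal.

\emph{(H2).} Given $y$, each of the vectors $C_1^Ty_R$, $C_1y_R$ and $\mathbf 1_U(C_2y_R)$ has independent entries with bounded moments of all orders. Lindeberg's theorem and the Borel--Cantelli lemma give almost sure convergence of their empirical laws, jointly with $(y,\mathbf 1_R)$ and with all moments. This gives the fourth-moment bound for $a=C_\kappa^Ty_R$. The empirical law of $a$ converges to that of $\sqrt\kappa\lambda\rho Y+\sqrt\rho Z$. For $\kappa=1$ this was just shown, and for $\kappa=2$ it is the first step of Lemma \ref{lem:wzf} applied to $\Xi$. The limit has a bounded density, so (H2) holds.

\emph{(H3).} For a set $S$ of at most $M$ rows, the singular values of the submatrix $W_S$ lie within $\sqrt{|S|}+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$. There are at most $e^{NH(\zeta)}$ sets of size at most $\zeta N$, where $\zeta<1/2$ and $H$ is the binary entropy. We take $t=2\sqrt{NH(\zeta)}$ and a union bound. On these rows the signal part of $X$ has norm at most $\sqrt{2\mu\zeta M}$ for large $N$. So for $\zeta$ small enough, almost surely for large $N$, every principal submatrix of $\alpha G-I$ of size at most $\zeta N$ has norm at most $\xi$.

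Choose smooth $\chi_j$ with $\sum_j\chi_j^2=1$, each supported on an interval of standard Gaussian measure at most $\zeta/2$. For large $N$ each $D_j$ has at most $\zeta N$ nonzero entries. Then for every vector $v$,
\[\Big|v^T\Big(\alpha\sum_jD_jGD_j-I\Big)v\Big|=\Big|\sum_j(D_jv)^T(\alpha G-I)D_jv\Big|\le\xi\sum_jv^TD_j^2v=\xi\,v^Tv .\]
This completes the proof of Result \ref{res:collapse}. \qed

\subsection{The iteration}
We use AMP for the CSBM, as in \cite{dzopt,manandy}, with an external field $b^0$. There are two settings:
\begin{align*}
\text{(BO)}&\qquad\Delta=2\lambda^2,\qquad b^0=0,\qquad s^0=0;\\
(\kappa)&\qquad\Delta=0,\qquad b^0=\sqrt\kappa\lambda\,C_\kappa^Ty_R,\qquad s^0=\kappa\lambda^2\rho .
\end{align*}
Let $q^0=\rho$, $s^{t+1}=s^0+\Delta q^t+f(q^t)$ and $q^{t+1}=\mathcal M(q^t)$. Put $c_t=\sqrt\mu/(1+\mu q^t)$ and $\bar X=X/\sqrt N$. Starting from $\hat y^0=y_R$, $\hat y^{-1}=0$ and $\hat u^{-1}=0$, define
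\begin{align}
\hat u^t&=c_t\big(\bar X^T\hat y^t-\sqrt\mu\,(1-q^t)\hat u^{t-1}\big),\label{eq:ampu}\\
b^{t+1}&=b^0+\sqrt\Delta\,C_2\hat y^t-\Delta(1-q^t)\hat y^{t-1}+\sqrt\mu\,\big(\bar X\hat u^t-c_t\hat y^t/\alpha\big),\\
\hat y^{t+1}&=y_R+\mathbf 1_U\tanh b^{t+1}.
\end{align}

\begin{lemma}\label{lem:se}
For each $t$, almost surely, the empirical law of $(y_i,b^t_i)_{i\in U}$ converges to that of $(Y,s^tY+\sqrt{s^t}Z)$. Moreover $y^T\hat y^t/N$ and $\|\hat y^t\|^2$ converge to $q^t$.
\end{lemma}

\begin{proof}
The case $t=0$ follows from appendix \ref{app:hyp}. Put $q_u^t=\mu q^t/(1+\mu q^t)$. Split $C_2$ and $\bar X$ into their rank-one parts and their noise parts $\Xi$ and $\bar W=W/\sqrt N$. In the rank-one parts, replace $y^T\hat y^t/N$ by $q^t$ and $u^T\hat u^t/N$ by $q^t_u/\alpha$. The iteration becomes
\begin{equation}\label{eq:ideal}
\hat u^t=c_t(\sqrt\mu\,q^tu+\zeta_2^t),\qquad b^{t+1}=b^0+\big(\Delta q^t+f(q^t)\big)y+\sqrt\Delta\,\zeta_1^t+\sqrt\mu\,\zeta^t_3,
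\end{equation}
where
\[\zeta_1^t=\Xi\hat y^t-\sqrt\Delta(1-q^t)\hat y^{t-1},\qquad\zeta_2^t=\bar W^T\hat y^t-\sqrt\mu(1-q^t)\hat u^{t-1},\qquad\zeta_3^t=\bar W\hat u^t-c_t\hat y^t/\alpha .\]

We condition on $(y,u,\mathbf 1_Ub^0)$ and apply Lemma \ref{lem:wzf} with $n=N+M$ and
\[\mathbf W=\sqrt{\frac Nn}\begin{pmatrix}\Xi&\bar W\\ \bar W^T&\Xi'\end{pmatrix}.\]
Here $\Xi'$ is an independent symmetric Gaussian matrix with entries of variance $1/N$. In setting $(\kappa)$ the block $\Xi$ has coefficient $\Delta=0$ in \eqref{eq:ideal}. We then replace it by an independent Gaussian block too, so that $\mathbf W$ is independent of $b^0$. The side vectors are $y$, $u$, $\mathbf 1_Ub^0$ and the indicators of $R$, of $U$ and of the features, all padded with zeros. The inputs alternate:
\[\mathbf u_{2t+1}=(\hat y^t,0),\qquad\mathbf u_{2t+2}=(0,\hat u^t).\]

We check by induction that $\mathbf z_{2t+1}=\sqrt{N/n}\,(\zeta^t_1,\zeta_2^t)$, and that the first block of $\mathbf z_{2t+2}$ is $\sqrt{N/n}\,\zeta_3^t$. Suppose the claims of the lemma hold at step $t$. For $t\ge1$, the identity $(1-\rho)(1-\Psi(s^t))=1-q^t$ shows that the derivatives of $\hat y^t$ in $\zeta_1^{t-1}$ and $\zeta_3^{t-1}$, averaged over the nodes, are $\sqrt\Delta(1-q^t)$ and $\sqrt\mu(1-q^t)$. The derivative of $\hat u^t$ in $\zeta_2^t$ is $c_t$, on $N/\alpha$ coordinates. These are exactly the correction terms in the definitions of the $\zeta$'s.

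In the limit, $\zeta_1^t$ and $\zeta_2^t$ are then Gaussian with variance $q^t$. By \eqref{eq:ideal}, the entries of $u\hat u^t$ and of $(\hat u^t)^2$ both have average $q_u^t$. So $\zeta_3^t$ is Gaussian with variance $q_u^t/\alpha=f(q^t)/\mu$. It is independent of $\zeta_1^t$, because the two inputs have disjoint supports. Both are independent of the side vectors. Equation \eqref{eq:ideal} now gives the law of $b^{t+1}$, and the two expressions for $\Psi$ give the overlaps of $\hat y^{t+1}$.

The matrices $\Sigma_j$ are invertible, also by induction. We have $\Sigma_1>0$. If $\Sigma_j$ is invertible, then $\mathsf Z_j$ is nondegenerate given the earlier variables and the side information. Since $\mu>0$, the variable $\mathsf U_{j+1}$ is strictly increasing in $\mathsf Z_j$ on an event of positive probability. The variables $\mathsf U_1,\dots,\mathsf U_j$ do not involve $\mathsf Z_j$, so $\mathsf U_{j+1}$ is not in their span.

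Finally, the inner products that we replaced converge to their replacements. All maps are Lipschitz and all operator norms are bounded. By induction, the original and the modified iterates differ by $o(1)$ in $\|\cdot\|$.
\end{proof}

\subsection{Proof of Results \ref{res:one}(b) and \ref{res:two}(b)}
We first write the iteration as a program. By \eqref{eq:ampu}, $\bar X\hat u^t$ is a fixed linear combination of $G\hat y^0,\dots,G\hat y^t$. For $C=C_1$ or $C_2$, the vector $C_2\hat y^t$ is a linear combination of $C\hat y^t$ and $C^T\hat y^t$. The program stores $\hat y^t$ and $G\hat y^t$, and in setting (BO) also $C^T\hat y^t$. For $t\ge1$ all three come from the node-wise function
\[y_R+(1-y_R^2)\tanh b^t,\]
where $b^t$ is linear in the earlier stored vectors and their images under $C$. For $t=0$ the function is $y_R$. To make these functions bounded with bounded gradient, we first pass $z^1=y_R$ through $x\mapsto\sin(\pi x/2)$, which fixes $-1$, $0$ and $1$. In setting $(\kappa)$ with $C=C_\kappa$ we have $\Delta=0$ and $b^0=\sqrt\kappa\lambda z^2$, so the program is shallow.

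In setting (BO) the output is $o=\tanh b^{t+1}$. By Lemma \ref{lem:se}, the empirical law of $(y_io_i)_{i\in U}$ converges to that of
\begin{equation}\label{eq:law}
\tanh(m+\sqrt mZ),
\end{equation}
with $m=s^{t+1}$. This value tends to $m_\BO$ as $t\to\infty$.

In setting $(\kappa)$ the output is
\[o=\tanh\big(b^{t+1}+\sqrt\kappa\lambda\,C_\kappa\check y\big),\qquad\check y=\hat y^t-(\kappa-1)y_R .\]
For $i\in U$, the sum $(C_\kappa\check y)_i$ involves only rows of $A$ indexed by $U$ if $\kappa=1$, and only the block $U\times U$ if $\kappa=2$. Given $y$, these entries are independent of $(b^{t+1},\check y)$. Condition on $(y,b^{t+1},\check y)$. By Lindeberg's theorem each sum is asymptotically Gaussian, with mean $\sqrt\kappa\lambda\check q\,y_i$ and variance $\check q=q^t-(\kappa-1)\rho$. Two such sums share at most one term, of size $O(d^{-1/2})$, so they are asymptotically independent. By Chebyshev's inequality and Lemma \ref{lem:se}, the empirical law of $(y_io_i)_{i\in U}$ converges in probability to \eqref{eq:law}, with $m=s^{t+1}+\kappa\lambda^2\check q$. This value tends to $m_\kappa$ as $t\to\infty$.

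Let $m^*$ be $m_\BO$ or $m_\kappa$, according to the setting. Fix $t$ large and then $\zeta>0$ small, so that the variable \eqref{eq:law} exceeds $\zeta$ with probability greater than $\Phi(\sqrt{m^*})-\varepsilon/2$. Apply Result \ref{res:collapse} to the program with tolerance $(1-\rho)\zeta\varepsilon/2$. By Markov's inequality, the fraction of test nodes with $|h_i/\beta-o_i|\ge\zeta$ is eventually at most $\varepsilon/2$, and for $\theta=1$ this holds from step $T+2$ on. Every other test node with $y_io_i>\zeta$ is classified correctly. The network therefore learns to accuracy $\Phi(\sqrt{m^*})-\varepsilon$. It has two layers in setting (BO) and one layer in setting $(\kappa)$. \qed

\end{document}
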